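# The Exact Error Floor of Divergence-based Adaptive Aggregation in Federated Learning on Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence-based adaptive aggregation (DRAG) counters client-drift in federated learning (FL) by pulling each local update toward a reference direction with a strength $c\in[0,1]$. Its original non-convex guarantee requires $c<1/33$, and the existing bounds leave a residual that is linear in $c$. We determine the worst-case residual exactly. With $U$ local steps of size $\eta\le\min\{1/4,1-4c\}/(LU)$, exact gradients, full participation and mean-square heterogeneity $\sigma_G^2$, the floor of the squared gradient norm over $L$-smooth objectives is

$$\frac{(1-K)^2}{4K}\,\sigma_G^2,\qquad K=(1-4c)\,\frac{1-(1-\eta L)^U}{(1+\eta L)^U-1},$$

for every $c<1/4$. For every $c\ge1/4$, DRAG diverges on two quadratic workers. The case $c=0$ gives the exact non-convex floor of federated averaging. The upper bound extends to stochastic gradients and partial participation with a linear speedup. Finally, one extra vector at the server yields an $\mathcal O(1/\sqrt T)$ rate over $T$ rounds for every fixed $c\in[0,1]$.

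## I. Introduction

In FL, a parameter server (PS) trains a model on data that stay with the workers. Federated averaging (FedAvg) [3] saves communication by letting workers take several steps between exchanges. On heterogeneous data, those steps lead the workers apart. Zhu, Zhang, Liu and Wang [1] proposed DRAG to counter this drift, and their Theorem 1 states that

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\boldsymbol\theta^t)\|^2\le\frac{f(\boldsymbol\theta^0)-f^*}{\gamma\eta UT}+V$$

for constants $\gamma>0$ and $V$. This statement leaves two challenges.

**Challenge 1: The admissible strength.** A positive $\gamma$ exists in [1] only if $c<1/33$. The experiments there use $c=0.1$ and $c=0.25$.

**Challenge 2: The error floor.** The residual satisfies $V\ge30c\sigma_G^2$ for every stepsize. The $\mathcal O(1/\sqrt T)$ rate asserted in [1] therefore does not follow for fixed $c>0$. It is also unclear how much of $V$ belongs to the algorithm and how much to its analysis.

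**Our contributions:**

- We prove a convergence bound for all $c<1/4$ and arbitrary reference directions. Its residual is quadratic in $c$ for small $c$, and it has a linear speedup in the number of sampled workers (Theorem 1).
- We show that DRAG with its own momentum reference attains the heterogeneity floor of this bound, including the constant, for every $U$ (Theorem 2). To our knowledge, the exact value is new even for FedAvg.
- We show that the threshold $1/4$ is sharp (Theorem 3), and that a worst-case $\mathcal O(1/\sqrt T)$ rate is achievable exactly when $c=\mathcal O(T^{-1/4})$.
- We recover that rate for every fixed $c\in[0,1]$ through error feedback at the PS (Theorem 4).

## II. Related Works

The closest work is the 2026 analysis of DRAG by Xiao et al. [2, Theorem 1]. Its residual contains $c(2\sigma_L^2+9\sigma_G^2)/(\gamma U)$ for a constant $\gamma>0$, which is again linear in $c$, and it does not improve with the number of sampled workers. Our Theorem 2 shows in particular that the true floor does not decay with $U$. Boudou et al. [13] show more generally that non-affine aggregation can destroy monotonicity.

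For FedAvg, non-convex upper bounds appear in [4]–[6], lower bounds up to constants in [4], [7], and expansions of the bias in [8]. On quadratics, local steps act as a spectral filter [9]. Wang [10] used this to compute the exact worst-case distance between the fixed point and the minimizer for strongly convex quadratics. That formula has the same algebraic shape as ours at $c=0$, and its extremal populations also have two types of workers. The finite-step result of [10] requires quadratic objectives, whereas ours covers all smooth objectives and measures the gradient norm. Other algorithms avoid heterogeneity assumptions altogether [4], [11], and we do not claim that DRAG is optimal among FL methods.

Several of our tools are known. The descent step follows the analysis of biased stochastic gradient descent [12]. Lemma 1 combines the smooth interpolation inequalities of [14] along a trajectory, in the spirit of [15]. Piecewise quadratic hard instances appear in [7]. Theorem 4 uses error feedback [16] and its analysis through virtual iterates [17].

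Section III fixes the model and Section IV recalls DRAG. Section V states the results, Section VI compares them numerically with [1], and Section VII concludes. All proofs are in the Appendix.

## III. System Model

There are $M$ workers, and the goal is to minimize $f=\frac1M\sum_{m=1}^MF_m$ over $\mathbb R^d$. In round $t$, the PS sends $\boldsymbol\theta^t$ to a uniformly random set $\mathcal S^t$ of $S$ workers. Each of them starts from $\boldsymbol\theta_m^{t,0}=\boldsymbol\theta^t$ and computes

$$\boldsymbol\theta_m^{t,u+1}=\boldsymbol\theta_m^{t,u}-\frac\eta B\sum_{b=1}^B\nabla F_m(\boldsymbol\theta_m^{t,u};z_{m,b}^{t,u}),\qquad u=0,\dots,U-1.$$

All samples and all sets $\mathcal S^t$ are independent. Worker $m$ returns $\mathbf g_m^t=\boldsymbol\theta_m^{t,U}-\boldsymbol\theta^t$. We write $\bar{\mathbf g}^t=\frac1S\sum_{m\in\mathcal S^t}\mathbf g_m^t$.

## IV. Divergence-based Adaptive Aggregation (DRAG) Algorithm

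### A. Definitions

The first three definitions are from [1].

*1) Reference direction.* Fix $\alpha\in(0,1]$. Then $\mathbf r^0=\bar{\mathbf g}^0$ and $\mathbf r^{t+1}=(1-\alpha)\mathbf r^t+\alpha\Delta^t$, where $\Delta^t$ is the aggregate defined below.

*2) Degree of divergence.* For an update $\mathbf g$ and a reference $\mathbf r$,

$$\lambda=c\left(1-\frac{\langle\mathbf g,\mathbf r\rangle}{\|\mathbf g\|\|\mathbf r\|}\right).$$

*3) Vector manipulation.* The dragged update is

$$\Phi(\mathbf g,\mathbf r)=(1-\lambda)\mathbf g+\lambda\frac{\|\mathbf g\|}{\|\mathbf r\|}\mathbf r.$$

We set $\Phi(\mathbf g,\mathbf r)=\mathbf g$ if either argument is zero.

*4) Distortion ball.* For real $p\le q$, the ball whose diameter joins $p\mathbf y$ to $q\mathbf y$ is

$$\mathcal B[p,q](\mathbf y)=\{\mathbf w:\langle\mathbf w-p\mathbf y,\mathbf w-q\mathbf y\rangle\le0\}=\left\{\mathbf w:\left\|\mathbf w-\tfrac{p+q}2\mathbf y\right\|\le\tfrac{q-p}2\|\mathbf y\|\right\}.$$

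### B. Algorithm Description

**Step 1:** The sampled workers receive $\boldsymbol\theta^t$ and return $\mathbf g_m^t$.

**Step 2:** The PS forms $\mathbf v_m^t=\Phi(\mathbf g_m^t,\mathbf r^t)$ and $\Delta^t=\frac1S\sum_{m\in\mathcal S^t}\mathbf v_m^t$.

**Step 3:** The PS sets $\boldsymbol\theta^{t+1}=\boldsymbol\theta^t+\Delta^t$.

The sign in Step 3 is the one used in the proof in [1] and in [2]. Taking $c=0$ gives FedAvg.

### C. Removing the Accumulated Drag

We also study a variant in which the PS stores the drag it has applied and gradually undoes it. Fix $\beta\in(0,1]$, let $\mathbf e^0=\mathbf 0$, and replace Step 3 by

$$\boldsymbol\theta^{t+1}=\boldsymbol\theta^t+\Delta^t-\beta\mathbf e^t,\qquad\mathbf e^{t+1}=(1-\beta)\mathbf e^t+\Delta^t-\bar{\mathbf g}^t.\tag{1}$$

No additional communication is needed. Only Theorem 4 concerns this variant.

## V. Convergence Analysis of DRAG

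**Assumption 1** (Smoothness and Lower Boundedness). *Every $\nabla F_m$ is $L$-Lipschitz, and $f\ge f^*$.*

**Assumption 2** (Unbiasedness and Bounded Variance). *For all $m$ and $\boldsymbol\theta$, the sample gradient $\nabla F_m(\boldsymbol\theta;z)$ has mean $\nabla F_m(\boldsymbol\theta)$ and variance at most $\sigma_L^2$. Moreover,*

$$\frac1M\sum_{m=1}^M\|\nabla F_m(\boldsymbol\theta)-\nabla f(\boldsymbol\theta)\|^2\le\sigma_G^2.$$

In [1], [2], each summand is required to be at most $\sigma_G^2$. We call that stronger condition the *uniform version* of Assumption 2.

Our parameter range is

$$0\le c<\tfrac14,\qquad0<\eta LU\le\min\{\tfrac14,\,1-4c\}.\tag{2}$$

It contains every pair $(c,\eta)$ covered by [1]. Put $h=\eta L$, $x=h(U-1)$, $k=1-4c$, and

$$q_\pm=\frac1U\sum_{u=0}^{U-1}(1\pm h)^u,\qquad K=\frac{kq_-}{q_+},\qquad\kappa=\frac{1-K}{2\sqrt K}.$$

Let $\delta=f(\boldsymbol\theta^0)-f^*$ and $\omega=(M-S)/(M-1)$, with $\omega=0$ if $S=M$. Define

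$$\sigma_N=\frac{\sigma_L}{(1-x)q_-\sqrt{BU}}\le\frac{1.6\,\sigma_L}{\sqrt{BU}},\qquad\nu^2=\frac{2\omega\sigma_G^2+\sigma_N^2}S,\qquad R_T=\frac{4\delta}{\eta UT}+3\eta LU\nu^2.$$

The error is measured by $\mathcal G_T=\big(\frac1T\sum_{t<T}\mathbb E\|\nabla f(\boldsymbol\theta^t)\|^2\big)^{1/2}$.

**Theorem 1** (Upper Bound). *Under Assumptions 1 and 2 and condition (2), DRAG satisfies*

$$\mathcal G_T\le\kappa\sqrt{\sigma_G^2+\sigma_N^2}+\sqrt{(1+\kappa^2)R_T}+6(1+\kappa^2)\,x\sigma_N.\tag{3}$$

*If $\sigma_L=0$ and $S=M$, then*

$$\mathcal G_T^2\le\kappa^2\sigma_G^2+\frac{4(1+\kappa^2)\delta}{\eta UT}.\tag{4}$$

*Both bounds remain valid if $\mathbf r^t$ is any function of the information available by the end of round $t$.*

**Corollary 1.** *Let $c\le1/5$, $\bar\sigma^2=\sigma_G^2+\frac{\sigma_L^2}{BU}$ and $\bar\nu^2=\frac1S\big(\omega\sigma_G^2+\frac{\sigma_L^2}{BU}\big)$. With*

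$$\eta LU=\min\Big\{\tfrac15,\ \big(\tfrac{L\delta}{\bar\nu^2T}\big)^{1/2},\ \big(\tfrac{L\delta}{\bar\sigma^2T}\big)^{1/3}\Big\},$$

*we have, with an absolute implied constant,*

$$\mathcal G_T^2=\mathcal O\left(\sqrt{\frac{L\delta\bar\nu^2}T}+\Big(\frac{L\delta\bar\sigma}T\Big)^{2/3}+\frac{L\delta}T+c^2\bar\sigma^2\right).\tag{5}$$

The lower bounds below use the actual momentum reference, including its initialization.

**Theorem 2** (Matching Lower Bounds). *Let $\alpha\in(0,1]$ and $S=M$, and assume (2). Each instance below is one-dimensional and satisfies Assumptions 1 and 2.*

*(i) For every $\sigma_G>0$ and $\varepsilon>0$, there is an instance with exact gradients on which*

$$\lim_{t\to\infty}|f'(\theta^t)|^2\ge(1-\varepsilon)\kappa^2\sigma_G^2.$$

*Under the uniform version of Assumption 2, the same holds with $K\kappa^2$ in place of $\kappa^2$.*

*(ii) For $c,\sigma_G>0$, there are two quadratic workers with exact gradients, satisfying the uniform version and $\delta\le\sigma_G^2/(2L)$, such that*

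$$\lim_{t\to\infty}|f'(\theta^t)|^2=\frac{4c^2\sigma_G^2}{(1-2c)^2},\qquad\mathcal G_T^2\ge\frac{c^2\sigma_G^2}5\quad\text{for all }T\ge1.$$

*The same instance works for all $U$ and all $\eta\le1/L$.*

*(iii) For $c,\sigma_L>0$, there are identical quadratic workers with Gaussian gradient noise such that*

$$\liminf_{T\to\infty}\liminf_{M\to\infty}\mathcal G_T^2\ge\frac{8c^2}{\pi(1-2c)^2}\frac{\sigma_L^2}{BU}.$$

Together, (4) and part (i) give our main conclusion. With exact gradients and full participation,

$$\boxed{\ \sup\ \limsup_{T\to\infty}\mathcal G_T^2=\frac{(1-K)^2}{4K}\,\sigma_G^2\ }\tag{6}$$

where the supremum is over $M$, $d$, $\boldsymbol\theta^0$ and all objectives satisfying Assumptions 1 and 2.

**Remark 1.** For $U=1$, and for any $U$ in the limit $\eta\to0$, the floor (6) is $4c^2\sigma_G^2/(1-4c)$. For FedAvg it is

$$\frac{\big((1+h)^U+(1-h)^U-2\big)^2}{4\big((1+h)^U-1\big)\big(1-(1-h)^U\big)}\,\sigma_G^2,$$

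whose leading term is $\frac14\eta^2L^2(U-1)^2\sigma_G^2$. Since $K$ decreases with $c$, dragging always enlarges the worst-case floor.

**Theorem 3** (Sharp Threshold). *Let $c\in[1/4,1]$, $\alpha\in(0,1]$, $U\ge1$, $0<\eta\le1/L$ and $\sigma_G>0$. There are two strongly convex quadratic workers on $\mathbb R^2$, satisfying Assumption 1 and the uniform version of Assumption 2, for which DRAG with exact gradients and full participation has $\|\nabla f(\boldsymbol\theta^t)\|\to\infty$. The growth is geometric if $c>1/4$.*

**Remark 2.** By (5), $c=\mathcal O(T^{-1/4})$ suffices for $\mathcal G_T^2=\mathcal O(1/\sqrt T)$. By Theorems 2(ii) and 3, it is necessary in the worst case, whichever stepsize $\eta\le1/L$ is used.

The variant (1) has no such restriction.

**Theorem 4** (Removing the Floor). *Let Assumptions 1 and 2 hold, $c\in[0,1]$ and $0<\eta LU\le\beta/26$. Then the iterates of (1) satisfy*

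$$\mathcal G_T\le2\sqrt{R_T}+\frac{34\,\eta LU}\beta(\sigma_G+\sigma_N).$$

*For fixed $\beta$, the stepsize of Corollary 1 with $1/5$ replaced by $\beta/26$ gives (5) without the term $c^2\bar\sigma^2$.*

The exact constant in (6) comes from two geometric facts. The first says that local gradient steps on any smooth function are confined to the same ball as on quadratics.

**Lemma 1.** *Let $\nabla F$ be $L$-Lipschitz and $hU\le1/4$. Let $\boldsymbol\vartheta_{u+1}=\boldsymbol\vartheta_u-\eta\mathbf G_u$, where $\mathbf G_u=\nabla F(\boldsymbol\vartheta_u)$. Then*

$$\bar{\mathbf G}:=\frac1U\sum_{u=0}^{U-1}\mathbf G_u\in\mathcal B[q_-,q_+](\mathbf G_0).$$

The second says that dragging moves only the inner end of this ball.

**Lemma 2.** *Assume (2). If $\mathbf g\in\mathcal B[q_-,q_+](\mathbf y)$, then $\Phi(\mathbf g,\mathbf r)\in\mathcal B[kq_-,q_+](\mathbf y)$ for every $\mathbf r$.*

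**Remark 3.** Lemma 1 fails for Lipschitz fields that are not gradients. For the field $\vartheta\mapsto-iL\vartheta$ on $\mathbb C$ and $U=3$, we get $3\bar G=(3+3ih-h^2)G_0$. This lies outside the ball with center $(3+h^2)G_0$ and radius $3h|G_0|$.

## VI. Numerical Comparison

The table evaluates the coefficient of $\sigma_G^2$ in the floor for $\sigma_L=0$ and $S=M$, as $\eta\to0$. The entries come from the formulas, not from simulation. All three rows apply under the uniform assumption of [1], and the middle row is exact under Assumption 2.

| $c$ | 0.01 | 0.03 | 0.1 | 0.2 | $\ge0.25$ |
|---|---|---|---|---|---|
| Bound of [1]: $\frac{30c}{1-33c}$ | 0.448 | 90 | none | none | none |
| Theorem 1: $\frac{4c^2}{1-4c}$ | 0.000417 | 0.00409 | 0.0667 | 0.8 | none |
| Lower bound, Theorems 2(ii) and 3 | 0.000416 | 0.00407 | 0.0625 | 0.444 | $\infty$ |

These are worst-case values, so they do not contradict the gains observed on particular datasets in [1], [2].

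## VII. Conclusion

We identified $c=1/4$ as the threshold for a finite error floor of DRAG and computed that floor exactly, with FedAvg as a special case. We also showed that a small $c$, or error feedback at the PS, restores convergence with a linear speedup.

The identity (6) concerns exact gradients, full participation and mean-square heterogeneity. Under the uniform assumption, we locate the floor between $K\kappa^2\sigma_G^2$ and $\kappa^2\sigma_G^2$. The exact constants in that case, and in the presence of sampling noise, remain open.

## Appendix

Auxiliary letters are local to each subsection. Throughout, $\ell=q_-/q_+$. For $hU\le1/4$,

$$\tfrac78\le q_-\le1\le q_+\le\tfrac43,\qquad\ell\ge(1-h)^{U-1}\ge1-x\ge\tfrac34.\tag{7}$$

The first chain uses $(1-h)^u\ge1-uh$ and $e^{1/4}<4/3$. The second follows by summing $(1-h)^u\ge(1-h)^{U-1}(1+h)^{U-1-u}$ over $u$.

### A. Proof of Lemma 1

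The case $U=1$ is trivial. Let $J=U-1\ge1$, $a=1+h$ and $b=1-h$. For $0\le j<J$, set

$$\mathbf p_j=a\mathbf G_j-\mathbf G_{j+1},\qquad\mathbf n_j=\mathbf G_{j+1}-b\mathbf G_j.$$

Then

$$\boldsymbol\vartheta_{j+1}-\boldsymbol\vartheta_j=-\frac{\mathbf p_j+\mathbf n_j}{2L},\qquad\mathbf G_{j+1}-\mathbf G_j=\frac{\mathbf n_j-\mathbf p_j}2.\tag{8}$$

*Step 1: inequalities along the trajectory.* Define

$$E_{ij}=F(\boldsymbol\vartheta_j)-F(\boldsymbol\vartheta_i)-\tfrac12\langle\mathbf G_i+\mathbf G_j,\boldsymbol\vartheta_j-\boldsymbol\vartheta_i\rangle,\qquad I_{ij}=\tfrac L4\|\boldsymbol\vartheta_j-\boldsymbol\vartheta_i\|^2-\tfrac1{4L}\|\mathbf G_j-\mathbf G_i\|^2.$$

The function $H=F+\frac L2\|\cdot\|^2$ is convex and $2L$-smooth, so it satisfies the standard inequality

$$H(\mathbf z)-H(\mathbf y)-\langle\nabla H(\mathbf y),\mathbf z-\mathbf y\rangle\ge\tfrac1{4L}\|\nabla H(\mathbf z)-\nabla H(\mathbf y)\|^2.$$

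Expanding gives $E_{ij}\ge-I_{ij}$. Since $E_{ji}=-E_{ij}$, we have $|E_{ij}|\le I_{ij}$.

Fix $0\le u\le v<J$. With indices restricted to $[u,v]$, put

$$D=\sum_j\langle\mathbf p_j,\mathbf n_j\rangle,\qquad X=\sum_{i<j}\langle\mathbf p_i,\mathbf n_j\rangle,\qquad Y=\sum_{i<j}\langle\mathbf n_i,\mathbf p_j\rangle.$$

By (8), $4LI_{u,v+1}=D+X+Y$ and $4L\sum_jI_{j,j+1}=D$. The function values cancel in the following difference, and (8) gives

$$E_{u,v+1}-\sum_jE_{j,j+1}=\frac12\sum_j\big\langle(\mathbf G_j-\mathbf G_u)-(\mathbf G_{v+1}-\mathbf G_{j+1}),\,\boldsymbol\vartheta_{j+1}-\boldsymbol\vartheta_j\big\rangle=\frac{X-Y}{4L}.$$

Thus $|X-Y|\le2D+X+Y$, which means $D+X\ge0$ and $D+Y\ge0$. Taking $u=v$ gives $\langle\mathbf p_j,\mathbf n_j\rangle\ge0$.

Now let $(\phi_i)$ be nonnegative and nondecreasing, and let $(\psi_j)$ be nonnegative and nonincreasing. They are nonnegative combinations of the sequences $\mathbf 1_{i\ge u}$ and $\mathbf 1_{j\le v}$, respectively. Hence

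$$\sum_{0\le i\le j<J}\phi_i\psi_j\langle\mathbf p_i,\mathbf n_j\rangle\ge0,\qquad\sum_{0\le i\le j<J}\phi_i\psi_j\langle\mathbf n_i,\mathbf p_j\rangle\ge0.\tag{9}$$

*Step 2: tail sums.* For $0\le j\le J$, with $u,v$ ranging over nonnegative integers, define

$$A_j=\sum_{u<J-j}a^u,\qquad B_j=\sum_{u<J-j}b^u,\qquad y_j=\sum_{u+v<J-j}a^ub^v.$$

These sequences are nonincreasing and vanish at $j=J$. For $j<J$,

$$y_j=A_j+by_{j+1}=B_j+ay_{j+1},\qquad y_j\le JA_j.\tag{10}$$

Using $A_{i-1}=1+aA_i$ and $B_{i-1}=1+bB_i$, we obtain

$$\mathbf P_j:=\sum_{i=j}^{J-1}A_i\mathbf p_i=aA_j\mathbf G_j-\sum_{u=j+1}^J\mathbf G_u,\qquad\mathbf N_j:=\sum_{i=j}^{J-1}B_i\mathbf n_i=\sum_{u=j+1}^J\mathbf G_u-bB_j\mathbf G_j.$$

In particular, $\mathbf P_0=U(q_+\mathbf G_0-\bar{\mathbf G})$ and $\mathbf N_0=U(\bar{\mathbf G}-q_-\mathbf G_0)$. The lemma is therefore equivalent to $\langle\mathbf P_0,\mathbf N_0\rangle\ge0$.

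By (10), $aA_j-bB_j=(a-b)y_j$, so $\mathbf P_j+\mathbf N_j=y_j(\mathbf p_j+\mathbf n_j)$. Setting $\mathbf w_j=\mathbf P_j-y_j\mathbf p_j$, we get

$$\begin{aligned}\mathbf P_j&=y_j\mathbf p_j+\mathbf w_j,&\mathbf N_j&=y_j\mathbf n_j-\mathbf w_j,\\\mathbf P_{j+1}&=by_{j+1}\mathbf p_j+\mathbf w_j,&\mathbf N_{j+1}&=ay_{j+1}\mathbf n_j-\mathbf w_j.\end{aligned}\tag{11}$$

Note that $\mathbf w_{J-1}=\mathbf 0$.

*Step 3: telescoping.* Let $\mu_j=2-b^{-j}$. This sequence decreases from $\mu_0=1$ to $\mu_J\ge2/3$, and it satisfies

$$\mu_j-b\mu_{j+1}=2h,\qquad\mu_j-a\mu_{j+1}=2h(1-\mu_{j+1}).$$

Put $V_j=\mu_j\langle\mathbf P_j,\mathbf N_j\rangle/y_j$ for $j<J$, and $V_J=0$. By (11),

$$\begin{aligned}V_j&=\mu_j\big[y_j\langle\mathbf p_j,\mathbf n_j\rangle+\langle\mathbf w_j,\mathbf n_j-\mathbf p_j\rangle-\|\mathbf w_j\|^2/y_j\big],\\V_{j+1}&=\mu_{j+1}\big[aby_{j+1}\langle\mathbf p_j,\mathbf n_j\rangle+\langle\mathbf w_j,a\mathbf n_j-b\mathbf p_j\rangle-\|\mathbf w_j\|^2/y_{j+1}\big].\end{aligned}$$

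Here and below, terms containing $\|\mathbf w_j\|^2$ are omitted for $j=J-1$. Subtract the two lines. Substitute $\mathbf w_j=\mathbf P_j-y_j\mathbf p_j$ in $\langle\mathbf w_j,\mathbf n_j\rangle$, and $\mathbf w_j=y_j\mathbf n_j-\mathbf N_j$ in $\langle\mathbf w_j,\mathbf p_j\rangle$. With (10), this yields

$$\begin{aligned}V_j-V_{j+1}={}&2h\langle\mathbf p_j,\mathbf N_j\rangle+2h(1-\mu_{j+1})\langle\mathbf n_j,\mathbf P_j\rangle\\&+(a\mu_{j+1}A_j-2hy_j)\langle\mathbf p_j,\mathbf n_j\rangle+\frac{\mu_{j+1}A_j-2hy_{j+1}}{y_jy_{j+1}}\|\mathbf w_j\|^2.\end{aligned}$$

Both terms on the second line are nonnegative, because

$$2hy_{j+1}\le2hy_j\le2hJA_j\le A_j/2\le\mu_{j+1}A_j.$$

Each term on the first line has a nonnegative sum over $j$. This is (9) with $(\phi_i,\psi_j)=(1,B_j)$ and with $(\phi_i,\psi_j)=(1-\mu_{i+1},A_j)$. Summing gives $V_0\ge0$. ∎

### B. Proof of Lemma 2

Put $\zeta=4c$ and $\epsilon=1/\ell-1\ge0$. We first check that

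$$(1+K)^2\epsilon\le4K(\zeta+2\epsilon).\tag{12}$$

If $k\ge1/4$, then $K\in[3/16,1]$ by (7), and $(1+K)^2\le8K$ on that interval. If $k<1/4$, then $\zeta>3/4$, and (2) and (7) give $\epsilon\le x/\ell\le k/\ell=K/\ell^2\le16K/9$. Hence $(1+K)^2\epsilon\le25K/9\le4K\zeta$.

If $\mathbf g=\mathbf 0$, then $\mathbf y=\mathbf 0$ and the lemma holds. The case $\mathbf r=\mathbf 0$ is the same as $\mathbf r=\mathbf g$. We may therefore scale so that $\|\mathbf g\|=\|\mathbf r\|=1$.

Let $\mathbf v=\Phi(\mathbf g,\mathbf r)$ and $\mathbf Y=q_+\mathbf y$. The subscripts $1$ and $\perp$ denote components along and orthogonal to $\mathbf g$. With $z=(1-\langle\mathbf g,\mathbf r\rangle)/2\in[0,1]$, we have $\lambda=2cz$, so

$$v_1=1-\zeta z^2,\qquad\|\mathbf v_\perp\|^2=\zeta^2z^3(1-z).$$

The hypothesis reads $\ell\|\mathbf Y_\perp\|^2\le(Y_1-1)(1-\ell Y_1)$. Thus, for some $s\in[0,1]$,

$$Y_1=1+\epsilon s,\qquad\|\mathbf Y_\perp\|^2\le\epsilon^2s(1-s).$$

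Since $K(1+\epsilon)=1-\zeta$,

$$v_1-Y_1=-(\zeta z^2+\epsilon s),\qquad v_1-KY_1=\zeta(1-z^2)+K\epsilon(1-s).$$

Applying Cauchy–Schwarz to the orthogonal components and expanding, we find

$$\begin{aligned}\langle\mathbf v-\mathbf Y,\mathbf v-K\mathbf Y\rangle&\le(v_1-Y_1)(v_1-KY_1)+\|\mathbf v_\perp\|^2+(1+K)\|\mathbf v_\perp\|\|\mathbf Y_\perp\|+K\|\mathbf Y_\perp\|^2\\&\le-\zeta\Big[(1-s)C_0+sC_1-(1+K)\epsilon\sqrt{z^3(1-z)s(1-s)}\Big],\end{aligned}$$

where

$$C_0=z^2\big(\zeta(1-z)+K\epsilon\big),\qquad C_1=(1-z)\big(\zeta z^2+\epsilon(1+z)\big).$$

Using $1+z\ge2z$, then $K\le2$, and finally (12),

$$\begin{aligned}4C_0C_1&\ge4z^3(1-z)\big(\zeta(1-z)+K\epsilon\big)(\zeta z+2\epsilon)\\&\ge4z^3(1-z)K\epsilon(\zeta+2\epsilon)\ \ge\ (1+K)^2\epsilon^2z^3(1-z).\end{aligned}$$

The bracket is therefore nonnegative by the AM–GM inequality. Since $K\mathbf Y=kq_-\mathbf y$, the lemma follows. ∎

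### C. Proof of Theorem 1 and Corollary 1

Fix a round $t$, and let $\mathbb E_t$ denote expectation given the earlier rounds. For the analysis, let every worker compute its local update, independently of $\mathcal S^t$. Write $\mathbf G_m=\nabla F_m(\boldsymbol\theta^t)$ and $a_t=\|\nabla f(\boldsymbol\theta^t)\|$.

*Step 1: gradient noise.* Let $\bar{\mathbf G}_m$ be the average gradient along the noiseless local trajectory from $\boldsymbol\theta^t$. Define $\boldsymbol\xi_m$ by $\mathbf g_m^t=-\eta U(\bar{\mathbf G}_m+\boldsymbol\xi_m)$.

Let $\mathbf d_u$ be the noisy local iterate minus the noiseless one, so that $\mathbf d_0=\mathbf 0$ and $\mathbf d_U=-\eta U\boldsymbol\xi_m$. Each $\mathbf d_u$ is the sum of two parts. The accumulated gradient differences have norm at most $h\sum_{1\le i<u}\|\mathbf d_i\|$. The accumulated noise is a centered martingale with second moment at most $\eta^2U\sigma_L^2/B$.

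Hence $D=\max_{u\le U}(\mathbb E_t\|\mathbf d_u\|^2)^{1/2}$ is finite and satisfies $D\le xD+\eta\sigma_L\sqrt{U/B}$. Also $\|\mathbb E_t\mathbf d_U\|\le xD$. It follows that

$$\mathbb E_t\|\boldsymbol\xi_m\|^2\le q_-^2\sigma_N^2,\qquad\|\mathbb E_t\boldsymbol\xi_m\|\le xq_-\sigma_N.$$

*Step 2: decomposition of the update.* Let $q_0=(q_++q_-)/2$ and

$$\mathbf W_m=q_0\mathbf I+(\bar{\mathbf G}_m-q_0\mathbf G_m)\mathbf G_m^\top/\|\mathbf G_m\|^2,$$

with $\mathbf W_m=q_0\mathbf I$ if $\mathbf G_m=\mathbf 0$. This matrix is determined by $\boldsymbol\theta^t$ and satisfies $\mathbf W_m\mathbf G_m=\bar{\mathbf G}_m$. Lemma 1 gives $\|\mathbf W_m-q_0\mathbf I\|\le(q_+-q_-)/2$, and so $\|\mathbf W_m^{-1}\|\le1/q_-$.

Set $\tilde{\boldsymbol\xi}_m=\mathbf W_m^{-1}\boldsymbol\xi_m$ and $\tilde{\mathbf G}_m=\mathbf G_m+\tilde{\boldsymbol\xi}_m$. Then

$$\mathbb E_t\|\tilde{\boldsymbol\xi}_m\|^2\le\sigma_N^2,\qquad\|\mathbb E_t\tilde{\boldsymbol\xi}_m\|\le x\sigma_N,\qquad\mathbf g_m^t=-\eta U\mathbf W_m\tilde{\mathbf G}_m\in\mathcal B[q_-,q_+](-\eta U\tilde{\mathbf G}_m).$$

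Define $\Gamma=\eta U(q_++kq_-)/2$ and $\varrho=(1-K)/(1+K)$. By (7), $\frac12\eta U\le\Gamma\le\frac43\eta U$. Lemma 2 gives $\|\mathbf v_m^t+\Gamma\tilde{\mathbf G}_m\|\le\Gamma\varrho\|\tilde{\mathbf G}_m\|$ for every realization and every reference. Therefore

$$\Delta^t=-\Gamma\big(\nabla f(\boldsymbol\theta^t)+\boldsymbol\chi^t+\mathbf b^t\big),\qquad\|\mathbf b^t\|\le\varrho H_t,\tag{13}$$

where

$$\boldsymbol\chi^t=\frac1S\sum_{m\in\mathcal S^t}\tilde{\mathbf G}_m-\nabla f(\boldsymbol\theta^t),\qquad H_t^2=\frac1S\sum_{m\in\mathcal S^t}\|\tilde{\mathbf G}_m\|^2.$$

*Step 3: moments.* The vector $\boldsymbol\chi^t$ has three parts:

- The sampling error of the $\mathbf G_m$ is centered and has second moment at most $\omega\sigma_G^2/S$.
- The sampled average of the $\mathbb E_t\tilde{\boldsymbol\xi}_m$ has norm at most $x\sigma_N$.
- The remainder is centered given $\mathcal S^t$ and has second moment at most $\sigma_N^2/S$, by independence across workers.

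Hence

$$\|\mathbb E_t\boldsymbol\chi^t\|\le x\sigma_N,\qquad\mathbb E_t\|\boldsymbol\chi^t\|^2\le\nu^2+2x^2\sigma_N^2.\tag{14}$$

Let $\sigma^2=\sigma_G^2+\sigma_N^2$. Expanding $\|\tilde{\mathbf G}_m\|^2$ and using $\frac1M\sum_m\|\mathbf G_m\|^2\le a_t^2+\sigma_G^2$ gives

$$\mathbb E_tH_t^2\le a_t^2+\sigma^2+2x\sigma_N(a_t+\sigma_G)\le a_t^2+2x\sigma_Na_t+(\sigma+x\sigma_N)^2.\tag{15}$$

By induction on $t$, all iterates have finite second moments.

*Step 4: descent.* For any $\boldsymbol\theta,\boldsymbol\chi,\mathbf b$, write $\mathbf G=\nabla f(\boldsymbol\theta)$. Smoothness and $L\Gamma\le1/2$ give

$$\begin{aligned}f\big(\boldsymbol\theta-\Gamma(\mathbf G+\boldsymbol\chi+\mathbf b)\big)-f(\boldsymbol\theta)&\le-\Gamma\langle\mathbf G,\mathbf G+\mathbf b+\boldsymbol\chi\rangle+\tfrac\Gamma2\|\mathbf G+\mathbf b\|^2+L\Gamma^2\|\boldsymbol\chi\|^2\\&=-\tfrac\Gamma2\|\mathbf G\|^2+\tfrac\Gamma2\|\mathbf b\|^2-\Gamma\langle\mathbf G,\boldsymbol\chi\rangle+L\Gamma^2\|\boldsymbol\chi\|^2.\end{aligned}\tag{16}$$

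Insert (13)–(15), take expectations and sum over $t<T$. Since $\frac1T\sum_t\mathbb Ea_t\le\mathcal G_T$ and $\frac{2\delta}{\Gamma T}+2L\Gamma\nu^2\le R_T$,

$$(1-\varrho^2)\mathcal G_T^2\le R_T+\varrho^2(\sigma+x\sigma_N)^2+4x\sigma_N\mathcal G_T+2x^2\sigma_N^2.$$

We have $1/(1-\varrho^2)=1+\kappa^2$ and $\varrho^2/(1-\varrho^2)=\kappa^2$. When $\sigma_N=\nu=0$, this is (4).

In general, $G^2\le pG+q$ with $p,q\ge0$ implies $G\le p+\sqrt q$. Therefore

$$\mathcal G_T\le\kappa\sigma+\sqrt{(1+\kappa^2)R_T}+\Big(4(1+\kappa^2)+\kappa+\sqrt{2(1+\kappa^2)}\Big)x\sigma_N,$$

which implies (3).

For Corollary 1, the conditions $c\le1/5$ and $\eta LU\le1/5$ imply (2), $K\ge4/25$ and $\kappa\le\frac54(4c+x)$. Squaring (3) gives

$$\mathcal G_T^2=\mathcal O\Big(\frac\delta{\eta UT}+\eta LU\bar\nu^2+(\eta LU)^2\bar\sigma^2+c^2\bar\sigma^2\Big).$$

The stated stepsize yields (5). ∎

### D. Proof of Theorem 2

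In one dimension, a reference $r>0$ gives

$$\Phi(g,r)=\max\{g,kg\}=(1-2c)g+2c|g|.\tag{17}$$

If $r^0>0$, the reference stays positive as long as the aggregates are positive.

**Part (i).** Fix a rational $p$ with $0<p<K/(1+K)$, and choose $M$ so that $pM$ is an integer. Let $\rho_1=(1-p)K\tau$ and $\rho_2=p\tau$, where $\tau>0$ is determined by $p(1-p)(\rho_1+\rho_2)^2=\sigma_G^2$. Define

$$\psi(\theta)=\begin{cases}-L|\theta|,&\theta\le\rho_1/L,\\L\theta-2\rho_1,&\theta>\rho_1/L.\end{cases}$$

A fraction $p$ of the workers (type 1) have derivative $\psi-\rho_1$. The others (type 2) have derivative $\psi+\rho_2$. These objectives are $L$-smooth and coercive, and their mean-square heterogeneity is $\sigma_G^2$ everywhere.

Let $g_i(\theta)$ be the update of type $i$ started at $\theta$. One local step is an increasing piecewise linear map with slopes $1\pm h$. Hence all slopes of $g_i$ lie in $[-hUq_-,hUq_+]$.

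Started at $0$, type 1 stays in $[0,\rho_1/L]$ because $hUq_+<1$. Its gradient is multiplied by $1+h$ at each step. Started at any $\theta\le0$, type 2 stays in $(-\infty,0]$, and its gradient is multiplied by $1-h$. For $\theta\le0$ we therefore have

$$g_1(\theta)\ge\eta Uq_+(\rho_1-L|\theta|),\qquad g_2(\theta)=-\eta Uq_-(\rho_2-L|\theta|),$$

with equality in the first relation at $\theta=0$.

Let $\Delta(\theta)$ be the aggregate under (17). Then

$$\Delta(0)=\eta Uq_+\big(p\rho_1-(1-p)K\rho_2\big)=0,$$

and for $\theta<0$,

$$\Delta(\theta)\ge pg_1(\theta)+(1-p)kg_2(\theta)\ge hUq_+\big((1-p)K-p\big)|\theta|>0.$$

All slopes of $\Delta$ exceed $-1$, so $\theta+\Delta(\theta)$ is strictly increasing. Thus $\theta<\theta+\Delta(\theta)<0$ whenever $\theta<0$.

Start at $\theta^0=-\rho_2/L$. There $g_2=0$. Also $g_1>0$, because the first local step of type 1 is positive and the one-step map is increasing. Hence $r^0>0$. By induction, the reference stays positive and $\theta^t$ increases to $0$, the only zero of $\Delta$ in $(-\infty,0]$. Consequently,

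$$|f'(\theta^t)|^2\to\big((1-p)\rho_2-p\rho_1\big)^2=\frac{p(1-p)(1-K)^2}{\big(p+(1-p)K\big)^2}\,\sigma_G^2.$$

As $p\uparrow K/(1+K)$, the right side tends to $\kappa^2\sigma_G^2$.

The largest squared deviation of a single worker's derivative from $f'$ is $\sigma_G^2(1-p)/p$. Multiplying $\tau$ by $\sqrt{p/(1-p)}$ therefore enforces the uniform version. This multiplies the limit by $p/(1-p)$, which tends to $K$.

**Part (ii).** Take $F_\pm(\theta)=\frac L2\theta^2\pm\sigma_G\theta$. Let $a=2c\sigma_G/(1-2c)<\sigma_G$ and $\theta^0=-a/L$. Then $r^0>0$ and $\delta\le\sigma_G^2/(2L)$. The local updates are $-\eta Uq_-(L\theta\pm\sigma_G)$. For $|L\theta|\le a$, (17) gives

$$\Delta(\theta)=\eta Uq_-(1-2c)(a-L\theta).$$

By induction, the reference stays positive and

$$f'(\theta^t)=a(1-2\tau^t),\qquad\tau=1-(1-2c)\big(1-(1-h)^U\big)\in(0,1).$$

This proves the limit.

Let $n\ge1$ be the first index with $\tau^n<3/4$. Since $(3/4)^5<1/4$, we have $|1-2\tau^t|\ge1/2$ for $t<n$ and for $t\ge5n$. These indices form at least one fifth of $\{0,\dots,T-1\}$, for every $T$. Hence $\mathcal G_T^2\ge a^2/20\ge c^2\sigma_G^2/5$.

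**Part (iii).** Let every sample gradient be $L\theta+z$ with $z\sim\mathcal N(0,\sigma_L^2)$, and fix $\theta^0<0$. A local update is $g=-hUq_-\theta+Z$, where $Z$ is a centered Gaussian with variance

$$\frac{\eta^2\sigma_L^2}B\sum_{u<U}(1-h)^{2u}\ge(\eta Uq_-)^2\frac{\sigma_L^2}{BU}.$$

The function $\bar\Delta(\theta)=\mathbb E\max\{g,kg\}$ has slopes in $[-hUq_-,-khUq_-]\subset(-1,0)$, so it has a unique zero $\theta_*$. By (17) and $\mathbb E|g|\ge\mathbb E|Z|$,

$$L\theta_*\ge\frac{2c}{1-2c}\sqrt{\frac2\pi}\,\frac{\sigma_L}{\sqrt{BU}}.$$

The sequence $\bar\theta^{t+1}=\bar\theta^t+\bar\Delta(\bar\theta^t)$, started at $\theta^0$, increases strictly to $\theta_*$.

As $M\to\infty$, $r^0$ converges in probability to $-hUq_-\theta^0>0$. The aggregate under (17) is Lipschitz in $\theta$, uniformly in the noise. Induction and the law of large numbers therefore show, for each fixed $t$, that $\theta^t\to\bar\theta^t$ and that $r^t$ tends to a positive constant, both in probability. Fatou's lemma gives

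$$\liminf_{M\to\infty}\mathcal G_T^2\ge\frac1T\sum_{t<T}(L\bar\theta^t)^2.$$

The right side tends to $(L\theta_*)^2$ as $T\to\infty$. ∎

### E. Proof of Theorem 3

Take $F_\pm(w,y)=\frac L2(w^2+y^2)\pm\sigma_Gy$ and start at $(w^0,0)$ with $w^0<0$. At $(w,0)$, the updates are $\mathbf g_\pm=-\eta Uq_-(Lw,\pm\sigma_G)$. In particular, $\mathbf r^0$ is a positive multiple of $(1,0)$.

For such a reference, both updates have the same cosine $s=-Lw/\sqrt{L^2w^2+\sigma_G^2}\in(-1,1)$. The second coordinates of the dragged updates cancel. The first coordinate of the aggregate is

$$\|\mathbf g_+\|\big(s+c(1-s)^2\big)=\|\mathbf g_+\|\Big(\tfrac14(1+s)^2+\big(c-\tfrac14\big)(1-s)^2\Big)>0.$$

The reference therefore keeps its direction, and $w^t$ increases. The increment is a positive continuous function of $w$, so $w^t$ has no finite limit. Once $w^t>0$, the increment is at least $(c-\frac14)hUq_-w^t$, which gives geometric growth for $c>1/4$. ∎

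### F. Proof of Theorem 4

Put $\epsilon=\eta LU/\beta\in[x,1/26]$. For a random sequence $X$, write $[X]=(\frac1T\sum_{t<T}\mathbb E\|X^t\|^2)^{1/2}$.

By (1), the points $\hat{\boldsymbol\theta}^t=\boldsymbol\theta^t-\mathbf e^t$ satisfy $\hat{\boldsymbol\theta}^{t+1}=\hat{\boldsymbol\theta}^t+\bar{\mathbf g}^t$. Apply Steps 1–3 of Appendix C with $c=0$, in which case $\varrho\le x$. This gives

$$\bar{\mathbf g}^t=-\Gamma\big(\nabla f(\boldsymbol\theta^t)+\boldsymbol\chi^t+\mathbf b^t\big),\qquad[\mathbf b]\le\epsilon[H],\qquad[H]\le\mathcal G_T+\sigma_G+\sigma_N,$$

together with (14).

For $c\le1$ we have $\|\Phi(\mathbf g,\mathbf r)-\mathbf g\|\le2\lambda\|\mathbf g\|\le4\|\mathbf g\|$. Since $\|\mathbf g_m^t\|\le\eta Uq_+\|\tilde{\mathbf G}_m\|$, it follows that $\|\Delta^t-\bar{\mathbf g}^t\|\le6\eta UH_t$. Unrolling (1) and using Minkowski's inequality gives $[\mathbf e]\le6\eta U[H]/\beta$. Hence $\mathbf d^t=\nabla f(\boldsymbol\theta^t)-\nabla f(\hat{\boldsymbol\theta}^t)$ satisfies $[\mathbf d]\le6\epsilon[H]$.

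The point $\hat{\boldsymbol\theta}^t$ is determined by the earlier rounds. Apply (16) there, with $\mathbf b^t+\mathbf d^t$ in place of $\mathbf b$. For $\hat{\mathcal G}=[\nabla f(\hat{\boldsymbol\theta})]$, summation and (14) give

$$\hat{\mathcal G}^2\le R_T+(7\epsilon[H])^2+2x\sigma_N\hat{\mathcal G}+2x^2\sigma_N^2.$$

Therefore

$$\mathcal G_T\le\hat{\mathcal G}+[\mathbf d]\le\sqrt{R_T}+13\epsilon(\mathcal G_T+\sigma_G+\sigma_N)+4\epsilon\sigma_N.$$

Since $13\epsilon\le1/2$, rearranging proves the bound. The rate follows by squaring and substituting the stepsize. ∎
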